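# A Direct Derivation of the Form of Belief Updates

Claude

*Autonomous unpublished manuscript*

## Abstract

In the 1980s, Heckerman gave axioms for measures of *change* in belief. He showed that a probabilistic measure which obeys them and respects conditional independence must be a monotonic transformation of the likelihood ratio. His argument relies on the solutions of three functional equations. In this paper, the theorem is obtained from one example, a fair coin reported on by two witnesses. No equation is solved, no limit is taken, and the transformation is found explicitly. Heckerman's other result, that every update is a rescaled difference of rescaled beliefs, is then no longer needed as a lemma. Because it also applies outside probability theory, it is given a separate short proof by counting.

## Introduction

Systems such as MYCIN and PROSPECTOR attach to a piece of evidence a number that says how far it should move belief in a hypothesis. Heckerman [1] called such numbers *belief updates* and axiomatized them. His main theorem is that a probabilistic update which is unaffected by conditionally independent evidence is an increasing function of the likelihood ratio. His proof solves the associativity equation and the translation equation to obtain a *difference property*, and then solves a third equation to identify the scale. All three solutions are quoted from Aczél [2].

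In this paper, the main theorem is proved by showing that

$$f\bigl(U,\tfrac12\bigr)=\frac{\lambda}{1+\lambda},$$

where $U$ is the update, $\lambda$ is the likelihood ratio, and $f$ is the rule that turns an update and a prior into a posterior. The proof is one paragraph long, and its only tool is Bayes' theorem. The difference property is proved independently, using elementary facts about continuous functions and the compactness of a product of compact intervals.

Neither result is new, and both arguments have antecedents. Good [3] gave a brief derivation of the likelihood ratio, but assumed that the measure depends only on the two likelihoods. That assumption removes the prior, which is the whole task here. The closest work is that of Crupi, Chater, and Tentori [4], who characterized likelihood ratio measures by modularity without a combination axiom. They write the measure as a function of several probabilities and eliminate arguments by constructing joint distributions.¹ The proof below also uses independent evidence to change the prior, but replaces the elimination by a single comparison with even odds. Heckerman himself suggested even odds as a reference point for eliciting certainty factors [5].

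The difference property is a form of Alt's theorem on utility differences [6]. Existing routes to it pass through the associativity theorem, for which Craigen and Páles gave a simplified proof [7], through ordered semigroups [8], or through dyadic grids [9]. The argument here borrows the covering ratios used by Haar and Weil to construct invariant measures [10]. Ratios of step counts also appear in [8]. Applying them directly to beliefs avoids building a semigroup or a grid.

## Scope of the derivation

Heckerman solves his equations for all values of their variables, and so tacitly assumes that those values occur. Some assumption of this kind is needed, since a condition on independent evidence says nothing in a domain that has none. Halpern [11] discusses the same point for Cox's theorem. Each proof below states the range assumption it uses and relates it to the one implicit in [1].

Beliefs are taken to be short of certainty, as they must be where [1] takes logarithms of odds. Conclusive evidence is covered as a limiting case.²

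## Properties assumed of a belief update

Let $H|e$ be the belief in $H$ given information $e$. Beliefs short of certainty fill an open interval $I$, and updates lie in an interval $J$. Logically equivalent propositions are identified, which is the *consistency* property.

The *definition* of an update $U(H,E,e)$ requires a function $f$ with

$$H|Ee=f\bigl(U(H,E,e),\,H|e\bigr). \tag{1}$$

The *combination* property requires a function $g$ with

$$U(H,E_1E_2,e)=g\bigl(U(H,E_1,e),\,U(H,E_2,E_1e)\bigr). \tag{2}$$

The real-valued functions $f$ on $J\times I$ and $g$ on $J\times J$ are continuous. In the interior of their domains they are strictly increasing in each argument. In particular, *two updates that carry the same prior to the same posterior are equal.*

A reader interested only in the main theorem may skip the next section.

## The difference property by counting

Assume that any $x,y,z\in I$ occur as successive beliefs $H|e$, $H|E_1e$, $H|E_1E_2e$. This follows from the free application of updates assumed in [1].³ In this section it is shown that *there are continuous, strictly increasing functions $h$ and $i$ such that*

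$$h\bigl(U(H,E,e)\bigr)=i(H|Ee)-i(H|e). \tag{3}$$

The idea is to measure the distance between two beliefs by the number of small updates needed to pass from one to the other.

**Updates between beliefs.** Let $D(x,y)$ be the unique update carrying $x$ to $y$. For $u\in J$, the numbers $D(x,y)-u$ and $y-f(u,x)$ have the same sign. Hence the sets $\{D>u\}$ and $\{D<u\}$ are open, so $D$ is continuous. For the same reason $D$ is strictly increasing in $y$, so its values are interior to $J$, and it is strictly decreasing in $x$. Property (2) becomes

$$D(x,z)=g\bigl(D(x,y),D(y,z)\bigr). \tag{4}$$

Since $g$ is strictly increasing in each argument, any two of these three updates determine the third.

Fix $x$ and put $u=D(x,x)$, so that $g(u,u)=u$. For $x'$ near $x$, the point $y=f(u,x')$ lies in $I$. Applying (4) to $x',x',y$ gives $g(D(x',x'),u)=u$, and so $D(x',x')=u$. Thus $D(x,x)$ is locally constant, and therefore constant. After this constant is subtracted from all updates, $D(x,x)=0$.

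**Counting steps.** For $u>0$ and $x\le y$, let $N_u(x,y)$ be the least $n$ for which there is a chain

$$x=s_0\le s_1\le\dots\le s_n=y\qquad\text{with every } D(s_{k-1},s_k)\le u.$$

Such chains exist because $D$ is uniformly continuous on $[x,y]^2$. Joining two chains, or inserting a point into one, shows that for $x\le y\le z$,

$$N_u(x,z)\le N_u(x,y)+N_u(y,z)\le N_u(x,z)+1. \tag{5}$$

Moreover, $N_u(x,y)$ depends on $x$ and $y$ only through $D(x,y)$. To see this, suppose $D(x',y')=D(x,y)$. Given a chain from $x$ to $y$, the intermediate value theorem supplies a chain from $x'$ to $y'$ with $D(x',s'_k)=D(x,s_k)$ for all $k$. By (4), corresponding steps of the two chains have equal updates.

Fix $a<b$ in $I$, and cut $[a,b]$ into $k$ nondegenerate pieces. For small $u$ each piece needs at least two steps, so (5) gives $N_u(a,b)\ge 2k-(k-1)$. Hence $N_u(a,b)\to\infty$ as $u\to0$.

A product of copies of $[0,\infty]$ is compact, by Tychonoff's theorem. Along some subnet of $u\to0$, therefore, the limits

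$$m(x,y)=\lim\frac{N_u(x,y)}{N_u(a,b)}\in[0,\infty]$$

exist for all $x\le y$ at once. The extra 1 in (5) disappears in the limit, leaving

$$m(x,z)=m(x,y)+m(y,z),\qquad m(x,x)=0,\qquad m(a,b)=1. \tag{6}$$

Like the counts, $m$ depends only on the update. Write $m(x,y)=h(D(x,y))$.

**The two scales.** The function $h$ is nondecreasing. Indeed, if $0\le v\le D(x,y)$, then $v=D(x,s)$ for some $s\in[x,y]$, and $m(x,s)\le m(x,y)$. Summing along a shortest chain now gives

$$m(x,y)\le N_v(x,y)\,h(v) \tag{7}$$

for $x<y$ and every positive value $v$ of $D$. Taking $v=D(a,b)$ shows that $m$ is finite. Taking $(x,y)=(a,b)$ shows that $h(v)>0$. Also $h(v)\to0$ as $v\to0$, because one of any $k$ pieces of $[a,b]$ has $m\le1/k$.

Put $i(x)=m(a,x)$ for $x\ge a$ and $i(x)=-m(x,a)$ for $x\le a$. By (6),

$$h(D(x,y))=i(y)-i(x) \tag{8}$$

whenever $x\le y$. The facts just proved about $h$ make $i$ strictly increasing and continuous.

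For $x>y$, the negative update $D(x,y)$ determines $D(y,x)$, by (4) with $z=x$. Setting $h(D(x,y))=-h(D(y,x))$ is therefore unambiguous, and it extends (8) to all pairs.

Finally, each $D(x,\cdot)$ is an increasing homeomorphism of $I$ onto an open interval containing 0. By (8), $h$ is continuous and strictly increasing on each of these intervals, and hence on their union. This proves (3).

## Probabilistic updates and the likelihood ratio

Now let beliefs be probabilities. As in [1], any monotonic rescaling of them is absorbed into $f$. With odds $O=p/(1-p)$ and likelihood ratio $\lambda(H,E,e)=p(E|He)/p(E|\neg He)$, Bayes' theorem reads

$$O(H|Ee)=\lambda(H,E,e)\,O(H|e). \tag{9}$$

The *independence correspondence* requires that

$$U(H,E_2,E_1e)=U(H,E_2,e) \tag{10}$$

whenever $E_1$ and $E_2$ are independent given $He$ and also given $\neg He$.

The range assumption for this section is the following. For any $r,t>0$, there is a hypothesis $C$ with even odds in some context $c$, together with conditionally independent evidence $W_1,W_2$ whose likelihood ratios are $r,t$. For example, let $C$ say that a fair coin fell heads. Let $W_1$ and $W_2$ be reports of heads by witnesses who err independently and who are right, whichever way the coin fell, with probabilities $r/(1+r)$ and $t/(1+t)$. The last functional equation in [1] presupposes such pairs at all prior odds. Only even odds are needed here.

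The main theorem is that *every probabilistic update satisfying the independence correspondence is a continuous, strictly increasing function of $\lambda$.*

To prove it, take any $H,E,e$. Put $r=O(H|e)$ and $t=\lambda(H,E,e)$, and take the coin and witnesses for these two numbers. By (9) and conditional independence, the following updates act as shown.

| Update | Prior odds | Posterior odds |
|---|---|---|
| $U(H,E,e)$ | $r$ | $rt$ |
| $U(C,W_2,W_1c)$ | $r$ | $rt$ |
| $U(C,W_2,c)$ | $1$ | $t$ |

The first two updates are equal because they carry the same prior to the same posterior. The last two are equal by (10). Applying (1) to the last row therefore gives

$$f\bigl(U(H,E,e),\tfrac12\bigr)=\frac{\lambda(H,E,e)}{1+\lambda(H,E,e)}. \tag{11}$$

The function $f(\cdot,\frac12)$ is strictly increasing on an interval, so its inverse is continuous and strictly increasing. Applying that inverse to (11) gives $U=\varphi(\lambda)$ with $\varphi$ continuous and strictly increasing, and the proof is complete.

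With $h=\log\varphi^{-1}$, the result takes the form given in [1]:

$$h(U(H,E,e))=\log\lambda(H,E,e)=\log O(H|Ee)-\log O(H|e).$$

The constant factor that appears there has been absorbed into $h$.⁴ The combination property was never used. It is now a consequence: the product rule gives $\lambda(H,E_1E_2,e)=\lambda(H,E_1,e)\,\lambda(H,E_2,E_1e)$, so (2) holds with $g(u,v)=\varphi\bigl(\varphi^{-1}(u)\,\varphi^{-1}(v)\bigr)$.

## Conclusions

Heckerman's two results rest on separate facts. The likelihood ratio arises because independent evidence can move the prior anywhere without changing an update, so every update can be evaluated at even odds. The difference property arises because equal updates can be cut into equal steps, so counting steps gives a scale. Neither proof needs the other, or any theorem on functional equations.

## Notes

¹ The arguments of [3], [4], and [8] are described from memory, and the comparisons with them concern their structure rather than their exact length.

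² Suppose that $u$ carries $x\in I$ to an endpoint $y$ of $I$. As $y'\to y$ within $I$, the updates carrying $x$ to $y'$ move monotonically toward $u$, and so have a limit $u^*\in J$. Continuity gives $f(u^*,x)=y=f(u,x)$, so $u^*=u$. Equations (3) and (11) thus pass to the limit, with infinite values allowed for $h$, $i$, and $\lambda$. When the prior itself is certain, $\lambda$ is undefined and (1) need not determine the update.

³ Suppose that non-extreme updates fill an open interval and that any of them may be applied in succession to any belief in $I$. The beliefs reachable from $x$ then form an open interval $R(x)$. It contains $x$, by tautologous evidence, and it is closed under further updating, by conjoining evidence. If $R(x)$ had an endpoint $s\in I$, some update would carry $s$ outside the closure of $R(x)$, since $R(s)$ is a neighborhood of $s$. By continuity that update would also carry nearby points of $R(x)$ outside $R(x)$, which is impossible. Hence $R(x)=I$.

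⁴ The uniqueness of the scale found in [1] also follows. Let $h,i$ be any continuous increasing pair satisfying (3), and let $k$ be $i$ expressed as a function of log odds. Then $k(s+d)-k(s)=h(\varphi(\exp d))$ does not depend on $s$. So $k$ is affine on the rationals, and by continuity it is affine everywhere.
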